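# A Short Proof of Consistency for the Pseudo Likelihood Ratio Estimator of the Number of Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Su and Zhang estimate the number of communities in a degree-corrected stochastic block model by combining spectral clustering, binary segmentation and a pseudo likelihood ratio. We give a short, self-contained proof of their main theorem. That theorem bounds the statistic under over-fitting and shows that the estimator is consistent when the average degree is at least a large multiple of $\log n$. We treat the fitted models as weighted least squares projections and control their approximation error by the k-means objective. No exact recovery, entrywise eigenvector bound or limiting distribution is needed. The proof also removes the assumption that the over-fitted split is balanced. For a positive definite block matrix, it removes the eigengap, uniqueness and non-degeneracy assumptions as well.

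**Key words and phrases:** Community detection, degree-corrected stochastic block model, k-means, least squares, model selection.

## 1 Introduction

The nodes of social and biological networks often fall into communities with similar patterns of connection. In the stochastic block model (SBM) of Holland et al. (1983), the probability of an edge depends only on the communities of its endpoints. The degree-corrected model (DCSBM) of Karrer and Newman (2011) adds a parameter for the activity of each node. Most procedures for fitting these models, including spectral clustering (Qin and Rohe, 2013; Lei and Rinaldo, 2015), take the number of communities $K_0$ as an input.

There are several ways to estimate $K_0$. Lei (2016) and Wu et al. (2026) use eigenvalue tests, and Wang and Bickel (2017) use a penalized likelihood. Chen and Lei (2018) use cross-validation and rule out under-selection in SBMs. Jin et al. (2023) use a stepwise goodness-of-fit test. Their analysis shows that an under-fitted spectral clustering keeps every true community exactly intact.

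Ma, Su and Zhang (2021), henceforth MSZ, compare a spectral clustering into $K$ groups with a refinement into $K+1$ groups through a pseudo likelihood ratio (pseudo-LR). Their main result, Theorem 3.4, bounds this statistic at $K=K_0$ and establishes consistency. Their proof, the only one known to us, has three stages:

- It shows that every node is classified exactly as in a population version of the algorithm. This uses the entrywise eigenvector bound of Su et al. (2020) and a case analysis of k-means.
- It expands the under-fitted statistic to obtain a normal limit.
- It handles over-fitting by a further expansion and a union bound over all balanced splits.

In this article, we prove the same theorem without these stages. The pseudo-LR is comparable to the squared distance between two orthogonal projections of one array. A single spectral norm bound controls the noise in these projections for all partitions at once, balanced or not. At $K=K_0$, the remaining signal is bounded by the k-means objective. For $K<K_0$, we only need the signal to stay away from zero, and this follows by compactness. We do not reprove the exact recovery and normal limit theorems of MSZ, because the argument does not use them.

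Several ingredients come from earlier work. MSZ observed that the estimated degrees cancel in the pseudo-LR and that nesting the partitions makes over-fitting tractable. Splitting a block-constant least squares fit into approximation error and noise is standard in graphon estimation (Gao et al., 2015; Klopp et al., 2017). Our eigenvector step is the residual argument of Davis and Kahan (1970), and we bound the k-means objective as Lei and Rinaldo (2015) do. Lemma B.1 is a known bound, proved here by the method of Bandeira and van Handel (2016). Lemma B.3 combines the compactness argument of Pollard (1981) with standard properties of optimal centers (Graf and Luschgy, 2000, Section 4). Our contribution is the reduction of the theorem to these elementary facts.

Section 2 recalls the procedure, Section 3 states the results, and Section 4 concludes. All proofs are in the Supplemental Materials below.

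**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $e_a$ for a standard basis vector, and $[n]=\{1,\dots,n\}$. The positive constants $c$ and $C$ do not depend on $n$ and may change from line to line. The relation $x\asymp y$ means $cy\le x\le Cy$. A matrix is $O(\delta)$ if its spectral norm is $O(\delta)$. Numbered items of MSZ refer to the July 2019 version of arXiv:1809.01028.

## 2 Methodology

### 2.1 Degree-corrected SBM

Node $i\in[n]$ belongs to community $z_i\in[K_0]$. The adjacency matrix $A$ is symmetric with zero diagonal. Its entries above the diagonal are independent Bernoulli variables with means
$$P_{ij}=\theta_i\theta_jB_{z_iz_j}.$$
The same formula defines the diagonal of $P$. The degree parameters are normalized so that $\sum_{i:z_i=a}\theta_i=\#\{i:z_i=a\}$ for every $a$. Put $\hat d_i=\sum_jA_{ij}$ and $d_i=\sum_jP_{ij}$.

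### 2.2 Estimation of the number of communities

We identify a membership matrix $Z$ with its partition of $[n]$ into groups. A *block* of $Z$ is a nonempty set $\mathcal B=\{(i,j)\in\mathcal S\times\mathcal T:i\ne j\}$, where $\mathcal S$ and $\mathcal T$ are groups, possibly equal. The fitted probabilities and the pseudo-LR of MSZ are
$$\hat P_{ij}(Z)=\hat d_i\hat d_j\,\frac{\sum_{(s,t)\in\mathcal B}A_{st}}{\sum_{(s,t)\in\mathcal B}\hat d_s\hat d_t}\quad\text{for }(i,j)\in\mathcal B,\qquad L_n(Z',Z)=\frac12\sum_{i\ne j}\left(\frac{\hat P_{ij}(Z')}{\hat P_{ij}(Z)}-1\right)^2 .$$

**Algorithm 1.** The inputs are $K_{\max}\ge K_0$, a constant $c_\eta>0$ and a threshold $h_n$.

1. For $K\le K_{\max}$, obtain $(\hat Z_K,\hat Z^b_{K+1})$ from Algorithm 2 and put $\ell_K=L_n(\hat Z^b_{K+1},\hat Z_K)$.
2. Put $\ell_0=c_\eta n^2$ and $R(K)=\ell_K/\ell_{K-1}$.
3. Let $\hat K_1$ minimize $R(K)$ over $1\le K\le K_{\max}$. Let $\tilde K_2$ be the first $K$ with $R(K)\le h_n$, or $K_{\max}$ if there is none. Return $\hat K_1$ and $\hat K_2=\min(\hat K_1,\tilde K_2)$.

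The values of $R(K)$ for $K>K_0$ play no role below, so any convention may be used when they are undefined.

### 2.3 Estimation of the memberships

For a regularization parameter $\tau\ge0$, let $D_\tau=\operatorname{diag}(\hat d_i+\tau)$ and $L_\tau=D_\tau^{-1/2}AD_\tau^{-1/2}$. Order the eigenvalues of $L_\tau$ by decreasing absolute value and choose orthonormal eigenvectors. Let $\hat\nu_{iK}$ be row $i$ of the matrix of the first $K$ eigenvectors, scaled to unit length. A zero row is left unchanged.

As in MSZ, k-means with $k$ centers finds a global minimizer of $\sum_i\min_{l\le k}\|x_i-\alpha_l\|^2$ and assigns each point to a nearest center.

**Algorithm 2.**

1. Obtain $\hat Z_K$ by applying k-means with $K$ centers to $(\hat\nu_{iK})_{i\in[n]}$.
2. For each group $\mathcal S$ of $\hat Z_K$, let $\Phi_k(\mathcal S)$ be the minimal k-means criterion of $(\hat\nu_{i,K+1})_{i\in\mathcal S}$ with $k$ centers. Put $Q(\mathcal S)=\{\Phi_1(\mathcal S)-\Phi_2(\mathcal S)\}/\#\mathcal S$.
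3. Obtain $\hat Z^b_{K+1}$ by replacing a group that maximizes $Q$ with its two k-means subgroups.

Ties may be broken in any way.

## 3 Theory

### 3.1 Identification

Let $\pi_{an}=\#\{i:z_i=a\}/n$, $\theta_i^\tau=\theta_id_i/(d_i+\tau)$ and $\pi^\tau_{an}=n^{-1}\sum_{i:z_i=a}\theta_i^\tau$.

**Assumption 1.**

1. $B=\rho_nH$, where $H$ is a fixed symmetric invertible $K_0\times K_0$ matrix with positive entries.
2. $0<\underline\theta\le\theta_i\le\overline\theta<\infty$ for all $i$ and $n$.
3. $\pi_{an}\to\pi_a>0$ and $\pi^\tau_{an}\to\pi'_a>0$ for every $a$.

This restates Assumptions 1 and 2(1) of MSZ. Put
$$\mu_n=n\rho_n,\qquad\delta_n=\mu_n^{-1/2},\qquad W_{an}=\sum_bH_{ab}\pi_{bn},\qquad W_a=\lim_n W_{an}.$$
Then $d_i=\mu_n\theta_iW_{z_in}\asymp\mu_n$.

Let $\mathcal L_\tau$ be defined like $L_\tau$, with $P$ and $d_i$ in place of $A$ and $\hat d_i$. Since $\theta_i^2/(d_i+\tau)=\theta_i^\tau/(\mu_nW_{z_in})$, we have the factorization used by Qin and Rohe (2013):
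$$\mathcal L_\tau=VG_nV^T,\qquad V_{ia}=\mathbf 1\{z_i=a\}\Big(\frac{\theta_i^\tau}{n\pi^\tau_{an}}\Big)^{1/2},\qquad [G_n]_{ab}=H_{ab}\Big(\frac{\pi^\tau_{an}\pi^\tau_{bn}}{W_{an}W_{bn}}\Big)^{1/2}.\tag{3.1}$$
The columns of $V$ are orthonormal, and $G_n$ converges to an invertible matrix $G$ with positive entries.

Let $\mathbb S$ be the set of orthogonal matrices whose columns are eigenvectors of $G$, ordered by decreasing absolute eigenvalue. By Perron's theorem, the first column of any $S\in\mathbb S$ has no zero entry. We may therefore define $v_{aK}(S)$ as the vector of the first $K$ entries of row $a$ of $S$, scaled to unit length. The first $K$ columns of $S$ have rank $K$, so
$$\#\{v_{aK}(S):a\in[K_0]\}\ge K,\qquad 1\le K\le K_0.\tag{3.2}$$

**Definition 3.1.** Let $1\le K<K_0$ and $S\in\mathbb S$. Apply Algorithm 2 to the points $a\in[K_0]$, with vectors $v_{aK}(S)$ and $v_{a,K+1}(S)$, weighting all sums and cardinalities by $\pi_a$. Any resulting pair $(\mathcal I,\mathcal I^b)$ of partitions of $[K_0]$ is called a *limiting pair of order $K$*.

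### 3.2 Properties of the estimated memberships

**Assumption 2.** $\mu_n\ge C_1\log n$ for a sufficiently large constant $C_1$, and $\tau=O(\mu_n)$.

This is Assumption 4 of MSZ. Randomness enters the proof only through the event
$$\mathcal E_n=\big\{\|A-P\|\le C_0\sqrt{\mu_n}\ \text{ and }\ d_i/2\le\hat d_i\le2d_i\text{ for all }i\big\}.$$
Lemma B.1 gives $\mathbb P(\mathcal E_n)\ge1-2n^{-2}$ for a suitable constant $C_0$ and all large $n$.

A *regular sequence* specifies, for infinitely many $n$, a matrix $A\in\mathcal E_n$ and an output of Algorithm 2 for each $K\le K_0$. For $I\subset[K_0]$, write $\mathcal S_n\to I$ if $\mathcal S_n$ differs from $\{i:z_i\in I\}$ in $o(n)$ nodes. A sequence of partitions converges if its groups converge in this sense after relabeling.

**Theorem 3.1.** *Under Assumptions 1 and 2, every regular sequence has a subsequence along which the following hold.*

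1. *For each $K<K_0$, $(\hat Z_K,\hat Z^b_{K+1})$ converges to a limiting pair of order $K$.*
2. *$\hat Z_{K_0}$ converges to $\{\{1\},\dots,\{K_0\}\}$. Moreover, there are vectors $\beta_i$, constant on each group of $\hat Z_{K_0}$, such that $\|\beta_i\|\le1$ and $\sum_i\|\beta_i-e_{z_i}\|^2\le Cn\delta_n^2$.*

### 3.3 Properties of the pseudo-LR and the estimated number of communities

For arrays indexed by the pairs $i\ne j$, define
$$\|f\|_w^2=\sum_{i\ne j}w_{ij}f_{ij}^2,\qquad w_{ij}=\frac{\hat d_i\hat d_j}{(n\mu_n)^2}.$$
On $\mathcal E_n$ we have $w_{ij}\asymp n^{-2}$. Let $\Pi_Z$ replace an array by its $w$-weighted average on each block of $Z$. This is the orthogonal projection onto the arrays that are constant on blocks. Define the signal array $F$ and the distance $\Delta$ by
$$F_{ij}=\frac{n\mu_nP_{ij}}{d_id_j}=\frac{H_{z_iz_j}}{W_{z_in}W_{z_jn}}\asymp1,\qquad\Delta(Z',Z)=\|\Pi_{Z'}F-\Pi_ZF\|_w .$$

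**Theorem 3.2.** *Let Assumptions 1 and 2 hold, and fix $c_0>0$. For all large $n$, on $\mathcal E_n$,*
$$c\,\Delta(Z',Z)-C\delta_n\le n^{-1}L_n(Z',Z)^{1/2}\le C\,\Delta(Z',Z)+C\delta_n .$$
*This holds simultaneously for all $Z$ whose groups have at least $c_0n$ nodes and all $Z'$ with at most $K_0+1$ groups.*

To detect under-fitting, the split must change the population fit. For nonempty $I,J\subset[K_0]$, put
$$\Gamma(I,J)=\sum_{a\in I,\,b\in J}\pi_a\pi_bH_{ab},\qquad m(I,J)=\frac{\Gamma(I,J)}{\Gamma(I,[K_0])\,\Gamma(J,[K_0])}.$$
For a partition $\mathcal I$ of $[K_0]$, let $M(\mathcal I)$ be the matrix whose $(a,b)$ entry is $m(I,J)$ when $a\in I\in\mathcal I$ and $b\in J\in\mathcal I$.

**Assumption 3.** Every limiting pair satisfies $M(\mathcal I^b)\ne M(\mathcal I)$.

We make two comments on this condition.

First, it follows from the assumptions of MSZ. Their Assumptions 2(2) and 3 make the limiting pair of each order $K$ unique and equal to their pseudo true pair $(Z_K,Z^b_{K+1})$. Their exceptional set $\mathbb W_{K+1}$ is defined by the equations $M(\mathcal I^b)=M(\mathcal I)$ with denominators cleared. Their Assumption 5 therefore gives ours.

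Here we read their conditions as they use them. Assumption 2(2) identifies the span of the first $K$ eigenvectors for every $K$, as they explain after stating it. Uniqueness in their Assumption 3 persists in the limit, since the proof of their Lemma E.2 needs a fixed gap between the best and second best partitions. Section C shows that their theorem can fail if uniqueness is required only for each finite $n$.

Second, Assumption 3 is automatic when $H$ is positive definite. Suppose a group is split into $I$ and $J$, and put
$$x_a=\frac{\pi_a\mathbf 1\{a\in I\}}{\Gamma(I,[K_0])}-\frac{\pi_a\mathbf 1\{a\in J\}}{\Gamma(J,[K_0])}.$$
Then $m(I,I)-2m(I,J)+m(J,J)=x^THx>0$. Thus $M(\mathcal I^b)$ is not constant on $(I\cup J)^2$, whereas $M(\mathcal I)$ is.

**Theorem 3.3.** *Let Assumptions 1 and 2 hold. For all large $n$, the following statements hold on $\mathcal E_n$, and hence with probability at least $1-2n^{-2}$.*

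1. $0\le L_n(\hat Z^b_{K_0+1},\hat Z_{K_0})\le Cn\rho_n^{-1}$.
2. *If Assumption 3 also holds, then $L_n(\hat Z^b_{K+1},\hat Z_K)\asymp n^2$ for $1\le K<K_0$.*
3. *If Assumption 3 also holds, then $\hat K_1\ge K_0$. If in addition $h_n\to0$ and $n\rho_nh_n\to\infty$, then $\hat K_2=K_0$.*

Parts 1 and 3 contain Theorem 3.4 of MSZ, with the same rate and the same conditions on the degrees and on $h_n$. By the Borel–Cantelli lemma, they also hold almost surely for all large $n$. Assumption 6 of MSZ, which requires the over-fitted split to be balanced, is not needed. Repeated eigenvalues are allowed, so the theorem also covers their simulation design S1 with four equally likely communities, where $H$ is positive definite and $G$ has a triple eigenvalue.

## 4 Conclusion

The consistency of the pseudo-LR estimator follows from a spectral norm bound, a least squares identity and the continuity of k-means. Mean square accuracy of the spectral embedding is enough both for the under-fitting lower bound and for the over-fitting rate $n\rho_n^{-1}$.

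# Supplemental Materials

Section A proves the theorems from three lemmas, which are proved in Section B. Section C is an example and is not used in any proof. We write $\mu=\mu_n$ and $\delta=\delta_n$, and take $n$ large throughout.

## A Proofs of results in Section 3

### A.1 Proof of Theorem 3.1

**Step 1. The embedding is accurate in mean square.** Let $X$ be diagonal with entries $\{(\hat d_i+\tau)/(d_i+\tau)\}^{1/2}$. Lemma B.2 gives
$$L_\tau-\mathcal L_\tau=D_\tau^{-1/2}(A-XPX)D_\tau^{-1/2}=O(\delta).$$
Let $\hat U$ and the diagonal matrix $\hat\Sigma$ contain the first $K_0$ eigenvectors and eigenvalues of $L_\tau$. By (3.1) and Weyl's inequality for singular values, $\hat\Sigma$ and $\hat\Sigma^{-1}$ are bounded. With $S_n=V^T\hat U$, we have
$$\hat U\hat\Sigma=L_\tau\hat U=VG_nS_n+O(\delta).$$
Multiplying on the left by $\mathrm{Id}-VV^T$, and separately by $V^T$, yields
$$\hat U=VS_n+O(\delta),\qquad S_n\hat\Sigma=G_nS_n+O(\delta).$$
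The first relation implies $S_n^TS_n=\mathrm{Id}+O(\delta)$. Pass to a subsequence along which $S_n$ and $\hat\Sigma$ converge. By the second relation, the limit $S$ of $S_n$ belongs to $\mathbb S$.

Fix $K\le K_0$ and define $v_{aK}(S_n)$ as in Section 3.1. It converges to $v_{aK}(S)$. The first $K$ entries of row $i$ of $VS_n$ form a positive multiple of $v_{z_iK}(S_n)$. This vector has length at least $cn^{-1/2}$, because $\theta_i^\tau\asymp1$ and $S_{a1}\ne0$ for all $a$. The inequality $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|y\|$, which also holds for $x=0$ with our convention, now gives
$$\sum_i\|\hat\nu_{iK}-v_{z_iK}(S_n)\|^2\le Cn\|\hat U-VS_n\|_F^2\le Cn\delta^2.\tag{A.1}$$
In particular, $\sum_i\|\hat\nu_{iK}-v_{z_iK}(S)\|^2=o(n)$, so Lemma B.3 applies.

**Step 2. The case $K<K_0$.** By (3.2) and Lemma B.3(2), along a further subsequence $\hat Z_K$ converges to an optimal weighted k-means partition $\mathcal I$ of $(v_{aK}(S))_a$. By Lemma B.3(1), the score $Q$ of each group converges to the weighted score of its limit.

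Pass to a subsequence along which the group being split has a fixed limit $I\in\mathcal I$. Then $I$ maximizes the weighted score. The vectors $v_{a,K+1}(S)$ take at least $K+1$ values, so some member of $\mathcal I$ contains two of these values and has a positive score. Hence $I$ has a positive score and also contains two values. Lemma B.3(2), applied to this group with two centers, proves part 1.

**Step 3. The case $K=K_0$.** The vectors $v_{aK_0}(S)$ are distinct, so Lemma B.3(2) gives convergence to the partition into singletons.

Let $\alpha_i$ be the k-means center assigned to node $i$. The vectors $v_{aK_0}(S_n)$ are competing centers, so (A.1) gives $\sum_i\|\alpha_i-\hat\nu_{iK_0}\|^2\le Cn\delta^2$. Using (A.1) once more,
$$\sum_i\|\alpha_i-v_{z_iK_0}(S_n)\|^2\le Cn\delta^2.$$
Finally, $\|\alpha_i\|\le1$, $\|S_n\|\le1$, and
$$S_nv_{aK_0}(S_n)=\frac{S_nS_n^Te_a}{\|S_n^Te_a\|}=e_a+O(\delta).$$
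The vectors $\beta_i=S_n\alpha_i$ therefore satisfy part 2. ∎

### A.2 Proof of Theorem 3.2

Put $Y_{ij}=n\mu A_{ij}/(\hat d_i\hat d_j)$. By definition, $\hat P_{ij}(Z)=\hat d_i\hat d_j[\Pi_ZY]_{ij}/(n\mu)$. Thus
$$L_n(Z',Z)=\frac12\sum_{i\ne j}\frac{[\Pi_{Z'}Y-\Pi_ZY]_{ij}^2}{[\Pi_ZY]_{ij}^2}.\tag{A.2}$$

Let $X=\operatorname{diag}(\hat d_i/d_i)$, and let $N$ be $A-XPX$ with its diagonal set to zero. The removed entries are bounded, so Lemma B.2 gives $\|N\|\le C\sqrt\mu$. Also,
$$w_{ij}(Y_{ij}-F_{ij})=N_{ij}/(n\mu).$$

Consider a block formed by groups of sizes $s$ and $t$. It has between $st/2$ and $st$ pairs, so its total weight is of order $st/n^2$. The sum of $N_{ij}$ over the block is at most $\|N\|\sqrt{st}$ in absolute value. The weighted average of $Y-F$ on the block is therefore at most
$$C\,\frac{\sqrt{\mu st}/(n\mu)}{st/n^2}=\frac{Cn\delta}{\sqrt{st}}\tag{A.3}$$
in absolute value.

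The square of (A.3), multiplied by the weight of the block, is $O(\delta^2)$ whatever the values of $s$ and $t$. The number of blocks is bounded, so
$$\|\Pi_Z(Y-F)\|_w+\|\Pi_{Z'}(Y-F)\|_w\le C\delta.$$
For blocks of $Z$ we have $s,t\ge c_0n$, so (A.3) is itself $O(\delta)$. Since $F_{ij}\asymp1$, this gives $[\Pi_ZY]_{ij}\asymp1$. By (A.2),
$$n^{-1}L_n(Z',Z)^{1/2}\asymp\|\Pi_{Z'}Y-\Pi_ZY\|_w=\Delta(Z',Z)+O(\delta).\qquad∎$$

### A.3 Proof of Theorem 3.3

If part 1 failed, there would be a regular sequence along which $\ell_{K_0}/(n^2\delta^2)\to\infty$. If part 2 failed, there would be one along which $\ell_K/n^2$ tends to $0$ or $\infty$ for a fixed $K<K_0$. It thus suffices to prove both bounds along the subsequence supplied by Theorem 3.1. Along it, all groups of $\hat Z_K$, $K\le K_0$, have at least $n\min_a\pi_a/2$ nodes, so Theorem 3.2 applies.

**Step 1. Over-fitting.** Write $Z=\hat Z_{K_0}$ and $Z'=\hat Z^b_{K_0+1}$. Let $\Lambda$ be the bounded matrix with entries $H_{ab}/(W_{an}W_{bn})$, so that $F_{ij}=e_{z_i}^T\Lambda e_{z_j}$. The array $F'_{ij}=\beta_i^T\Lambda\beta_j$ is constant on the blocks of $Z$, and
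$$|F_{ij}-F'_{ij}|\le C\big(\|\beta_i-e_{z_i}\|+\|\beta_j-e_{z_j}\|\big).$$
Since $Z'$ refines $Z$, Theorem 3.1(2) gives
$$\Delta(Z',Z)=\|\Pi_{Z'}(F-\Pi_ZF)\|_w\le\|F-\Pi_ZF\|_w\le\|F-F'\|_w\le C\delta.$$
By Theorem 3.2, $\ell_{K_0}\le Cn^2\delta^2=Cn\rho_n^{-1}$.

**Step 2. Under-fitting.** Let $K<K_0$, and let $(\mathcal I,\mathcal I^b)$ be the limit of $(\hat Z_K,\hat Z^b_{K+1})$. By Lemma B.2 and the Cauchy–Schwarz inequality,
$$(n\mu)^{-1}\sum_{i:z_i=a}\hat d_i\to\pi_aW_a.$$
Hence the pairs with $(z_i,z_j)=(a,b)$ have total weight tending to $\pi_a\pi_bW_aW_b$. On these pairs, $F_{ij}\to H_{ab}/(W_aW_b)$. Pairs that involve a given set of $o(n)$ nodes have total weight $o(1)$.

It follows that if $\mathcal S_n\to I$ and $\mathcal T_n\to J$, then the weighted average of $F$ on their block tends to $m(I,J)$. Consequently,
$$\Delta(\hat Z^b_{K+1},\hat Z_K)^2\to\sum_{a,b}\pi_a\pi_bW_aW_b\,[M(\mathcal I^b)-M(\mathcal I)]_{ab}^2.\tag{A.4}$$
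This limit is finite, and it is positive by Assumption 3. Theorem 3.2 gives $\ell_K\asymp n^2$.

**Step 3. Consistency.** Parts 1 and 2, together with $\ell_0=c_\eta n^2$, show that on $\mathcal E_n$
$$R(K)\ge c\quad(1\le K<K_0),\qquad R(K_0)\le C/(n\rho_n).$$
Thus $\hat K_1\ge K_0$ for large $n$. Under the conditions on $h_n$, eventually $C/(n\rho_n)\le h_n<c$. Then $\tilde K_2=K_0$, and hence $\hat K_2=K_0$. ∎

## B Technical lemmas

**Lemma B.1.** *Under Assumptions 1 and 2, there is a constant $C_0$ such that $\mathbb P(\mathcal E_n)\ge1-2n^{-2}$ for all large $n$.*

The norm bound is also a case of Lei and Rinaldo (2015, Theorem 5.2). We prove it by the moment comparison of Bandeira and van Handel (2016), in the form without symmetrization used by Latała et al. (2018).

*Proof.* Since $\mathbb E\hat d_i=d_i+O(1)$, Chernoff's inequality shows that the degree condition fails with probability at most $2ne^{-c\mu}$. This is at most $n^{-2}$ when $C_1$ is large. Since $\|P-\mathbb EA\|=O(1)$, it remains to bound $\tilde A=A-\mathbb EA$.

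Put $p=\lceil n\max_{i\ne j}P_{ij}\rceil$. Then $p\asymp\mu$ and $2\log n\le p\le n$. Also, $|\mathbb E\tilde A_{ij}^k|\le p/n$ for $k\ge2$.

Let $\Xi$ be a symmetric $2p\times2p$ matrix with zero diagonal. Its entries above the diagonal are independent, and equal $2$ with probability $1/3$ and $-1$ otherwise. They have mean zero, and all their higher moments are at least one.

Expand $\mathbb E\operatorname{tr}\tilde A^{2p}$ and $\mathbb E\operatorname{tr}\Xi^{2p}$ over closed walks, and group the walks that differ only by a relabeling of vertices. A class contributes only if it has no loops and traverses each of its edges at least twice. Such a class has $r\le p+1$ vertices and at least $r-1$ distinct edges. Its contribution to the first trace is at most
$$n^r(p/n)^{r-1}=np^{r-1}.$$
Its contribution to the second is at least
$$2p(2p-1)\cdots(2p-r+1)\ge2p\cdot p^{r-1}.$$
Therefore
$$\mathbb E\|\tilde A\|^{2p}\le\mathbb E\operatorname{tr}\tilde A^{2p}\le\frac n{2p}\,\mathbb E\operatorname{tr}\Xi^{2p}\le n\,\mathbb E\|\Xi\|^{2p}.$$

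The unit sphere of $\mathbb R^{2p}$ has a $1/4$-net of at most $9^{2p}$ points, and $\|\Xi\|\le2\max|x^T\Xi x|$ over this net (Vershynin, 2012, Lemmas 5.2 and 5.4). For a unit vector $x$, Hoeffding's inequality gives $\mathbb P(|x^T\Xi x|>t)\le2e^{-t^2/9}$, so $\mathbb E|x^T\Xi x|^{2p}\le2(9p)^p$. Summing over the net gives $\mathbb E\|\Xi\|^{2p}\le(Cp)^p$. By Markov's inequality,
$$\mathbb P\big(\|\tilde A\|>e\sqrt{Cp}\big)\le ne^{-2p}\le n^{-2}.\qquad∎$$

**Lemma B.2.** *Let Assumption 1 hold. On $\mathcal E_n$, $\|\hat d-d\|\le C\sqrt{n\mu}$. Moreover, $\|A-XPX\|\le C\sqrt\mu$ whenever $X$ is diagonal with entries $x_i=\{(\hat d_i+t)/(d_i+t)\}^\gamma$, where $t\ge0$ and $\gamma\in\{1/2,1\}$.*

*Proof.* The first claim holds because $\hat d-d$ is $A-P$ applied to the vector of ones. Next, $x_i\le2$ and $|x_i-1|\le|\hat d_i-d_i|/d_i$. Hence
$$|x_ix_j-1|\le C\big(|\hat d_i-d_i|+|\hat d_j-d_j|\big)/\mu.$$
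Since $P_{ij}\le C\rho_n$, we obtain
$$\|XPX-P\|_F\le C\rho_n\sqrt n\,\|\hat d-d\|/\mu\le C\sqrt\mu.$$
The triangle inequality completes the proof. ∎

**Lemma B.3.** *Let Assumption 1(3) hold. Let $v_1,\dots,v_{K_0}$ and $x_{1n},\dots,x_{nn}$ lie in the unit ball of a fixed Euclidean space, with $\sum_i\|x_{in}-v_{z_i}\|^2=o(n)$. Suppose that $\mathcal S_n\to I\ne\emptyset$. Apply k-means with $k$ centers to $(x_{in})_{i\in\mathcal S_n}$, and put*
$$\phi(\alpha)=\sum_{a\in I}\pi_a\min_{l\le k}\|v_a-\alpha_l\|^2.$$

1. *The minimal k-means criterion, divided by $n$, converges to $\min\phi$.*
2. *Suppose that $\{v_a:a\in I\}$ has at least $k$ elements. Then, along a subsequence, the k-means groups converge to $k$ nonempty sets that form an optimal partition of $I$ for $\phi$.*

*Proof.* Optimal centers can be taken in the unit ball, and there
$$\big|\|x-\alpha_l\|^2-\|v-\alpha_l\|^2\big|\le4\|x-v\|.$$
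By the Cauchy–Schwarz inequality, the sample criterion divided by $n$ converges to $\phi$ uniformly over such centers. This proves part 1. It also shows that, along a subsequence, the sample centers converge to a minimizer $\alpha$ of $\phi$.

Consider any assignment of the points $v_a$, $a\in I$, to nearest centers of $\alpha$. It uses every center. Otherwise some $v_a$ would differ from its center, and moving an unused center to $v_a$ would decrease $\phi$. In particular, the centers are distinct. By optimality, each center is also the weighted mean of its group.

Suppose that some $v_a$ had two nearest centers. Each of them would be the mean of its group both with and without $a$. Both would then equal $v_a$, which is impossible. So every $v_a$ has a unique nearest center.

By continuity, there is an $\varepsilon>0$ such that, for large $n$, every $i\in\mathcal S_n$ with $z_i\in I$ and $\|x_{in}-v_{z_i}\|<\varepsilon$ receives the same label as $v_{z_i}$. By Markov's inequality, only $o(n)$ nodes of $\mathcal S_n$ fail these conditions. ∎

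## C More details on the uniqueness condition

We show that uniqueness of the pseudo true partitions for each finite $n$ cannot replace uniqueness in the limit. Take $K_0=3$, $\theta_i=1$, $\rho_n$ equal to a small constant, and $H_{ab}=\Gamma_{ab}/(\pi_a\pi_b)$, where
$$\Gamma=\begin{pmatrix}5&9&1\\9&2&4\\1&4&10\end{pmatrix}.$$
Its eigenvalues are $(\lambda_1,\lambda_2,\lambda_3)=(15,8,-6)$, with eigenvectors $(1,1,1)$, $f=(2,1,-3)$ and $g=(4,-5,1)$. The split $\{1\},\{2,3\}$ leaves $M$ unchanged, while the split $\{1,2\},\{3\}$ changes it.

If $\tau=o(\mu)$, then $G=\Gamma/15$, and $v_{a2}$ lies on the unit circle at angle $\varphi_a=\arctan(\sqrt{3/14}\,f_a)$. The squared distances $q_{ab}=\|v_{a2}-v_{b2}\|^2$ satisfy $q_{12}<q_{23}<q_{13}$. Grouping $a$ with $b$ has k-means cost
$$\kappa_{ab}=\frac{\pi_a\pi_b\,q_{ab}}{\pi_a+\pi_b}.$$
Fix $\pi_1$ close to one. By the intermediate value theorem, we can choose $\pi_2$ and $\pi_3$ so that $\kappa_{12}=\kappa_{23}<\kappa_{13}$. Choose $\pi_{an}\to\pi_a$ so that, with the weights $\pi_{an}$, grouping 1 with 2 is strictly cheapest. Assumptions 1–5 of MSZ then hold, with uniqueness read for each finite $n$.

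Now let $\tau=\varepsilon\mu$ for a fixed $\varepsilon>0$, so that
$$G_{ab}=\Gamma_{ab}\{(15+\varepsilon\pi_a)(15+\varepsilon\pi_b)\}^{-1/2}.$$
At $\varepsilon=0$, the unit eigenvectors $s_j$ have derivatives
$$\dot s_j=-\frac1{30}\sum_{k\ne j}\frac{\lambda_j+\lambda_k}{\lambda_j-\lambda_k}\,\big(s_k^T\operatorname{diag}(\pi)\,s_j\big)\,s_k.$$
As $\pi_1\to1$, the derivatives $\dot\varphi_a$ therefore tend to a common constant plus a positive multiple of
$$\left(\frac{g_a(3f_a-2)}{42-g_a^2}\right)_{a=1,2,3}=\Big(\frac8{13},\,-\frac5{17},\,-\frac{11}{41}\Big).$$
Thus $q_{12}$ increases and $q_{23}$ decreases. For every small $\varepsilon>0$, the only limiting split of order one is $\{1\},\{2,3\}$. By (A.4) and Theorem 3.2, $R(1)\to0$ in probability.

The same conclusion holds if $\varepsilon=\varepsilon_n\to0$ slowly enough, and then $\tau=o(\mu)$. If $h_n\to0$ slowly enough as well, then $\mathbb P(\hat K_2=1)\to1$. Assumption 6 of MSZ concerns only $\hat Z^b_4$, and their rebalancing step enforces it without affecting $R(1)$.
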